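\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate[1]{label=(\roman*)}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{state}[thm]{Statement}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Minimum-energy control of the Schr\"odinger equation on the line: optimal cost and globally optimal fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum particle on the line is to be transferred from one free motion to another by a potential $V(t,x)$ of unrestricted shape and duration, at the cost $\frac12\iint V^2$. For every pair of $L^2$ states we determine the least cost of making the transfer with arbitrary precision. It depends only on the two momentum distributions, and it is the limit of explicit minimization problems over rotation matrices. For a family of pairs depending on two functions, one of them monotone, we give a Pontryagin extremal in closed form. We prove that it makes the transfer exactly and is a global minimizer. For instance, giving momentum $v$ to the packet $2^{-1/2}\sech x$ costs exactly $\pi v^2/2$. The proofs combine a trace inequality from inverse scattering with a convexity argument. We also obtain a lower bound for the energy needed to spin up a planar molecule with an uncertain rotational offset.
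\end{abstract}

\section{Introduction}

Barbero-Li\~n\'an and Mu\~noz-Lecanda in~\cite{BM} apply their $k$-symplectic description of optimal control to the equation
\begin{equation}\label{eq:rotor}
i\partial_t\psi=-\partial_\theta^2\psi+(u_1\cos\theta+u_2\sin\theta)\psi
\end{equation}
of a bipolar molecule in the plane, whose approximate controllability was proved in~\cite{BCCS}. Their aim is to move the molecule with the least field energy. Their formalism treats the controls as functions of both $t$ and $\theta$, and the extremals they find satisfy $(u_1,u_2)=V(\cos\theta,\sin\theta)$ for a scalar field $V$. Their equations are therefore the necessary conditions for the problem
\begin{equation}\label{eq:S}
i\partial_t\psi=-\partial_x^2\psi+V(t,x)\psi,\qquad \J[V]=\frac12\iint V^2\dd x\dd t\ \longrightarrow\ \min .
\end{equation}
These conditions are local, so they are the same on the circle and on the line. The problem is not convex, and they tell us neither whether an extremal is optimal nor what the optimal cost is.

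In this paper we treat both questions for~\eqref{eq:S} on the line. The duration is free, and we prescribe the free motions $e^{it\partial_x^2}\psi_\pm$ of the particle as $t\to\pm\infty$. There are two main results.

Theorem~\ref{thm:opt} gives global minimizers in closed form. They depend on a Schwartz function and a smooth nondecreasing function, subject to the positivity of one operator. Their restrictions to bounded time intervals are global minimizers of the corresponding problems with fixed time and fixed endpoints.

Theorem~\ref{thm:value} gives, for all unit vectors $\psi_\pm\in L^2(\R)$, the least cost $\E(\psi_-,\psi_+)$ of making the transfer with arbitrary precision. This cost is the limit of finite-dimensional problems, each of which is a lower bound for it. If $G_\pm$ are the distribution functions of the momentum in the two states, then
\begin{equation}\label{eq:lower}
\E(\psi_-,\psi_+)\ \ge\ -4\int_\R\log\Big(\sqrt{G_-G_+}+\sqrt{(1-G_-)(1-G_+)}\Big)\dd k .
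\end{equation}
For every Schwartz initial state there is a curve of targets along which equality holds. For states in $H^{1/2}$, the cost is finite if and only if this integral converges. In particular, no admissible field carries the whole momentum distribution across a gap, however long it acts.

Let us place these results in their background. For bilinear Schr\"odinger equations, existence of optimal controls and first-order conditions are known when the endpoint is penalized~\cite{BKP,IK}. Explicit global solutions are known for systems with two or three levels~\cite{BCGGJ}. The closest earlier work is in magnetic resonance, where Rourke and Morris~\cite{RM} and Epstein~\cite{Ep} used inverse scattering to design pulses of minimum energy for an ensemble of two-level systems; see also~\cite{Mag}.

Equation~\eqref{eq:S} is the linear problem of the Kadomtsev--Petviashvili I equation. Its inverse scattering theory was developed in~\cite{ZS,Man,Zh}; see~\cite{DLP} for a recent account. Trace formulas go back to work such as~\cite{ZF}. They were used as inequalities by Deift and Killip~\cite{DK}, and for evolution equations with a parameter by Denisov~\cite{De}. Our Propositions~\ref{prop:trace} and~\ref{prop:dress} belong to this circle of ideas. We prove them in full because we need them without smallness or genericity assumptions.

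Inverse scattering finds the cheapest potential when all the scattering data are prescribed. In a control problem only the image of one vector is prescribed, and it remains to minimize over an infinite-dimensional set of unitary operators. This minimization is the contribution of the present paper. We know of no earlier determination of the optimal cost in~\eqref{eq:S}, or of explicit nontrivial global minimizers.

The paper is organized as follows. In Section~\ref{sec:problem} we state the problems and bound the energy from below in terms of the scattering operator. In Section~\ref{sec:dress} we construct potentials that attain this bound. The two main theorems are proved in Sections~\ref{sec:opt} and~\ref{sec:value}. Section~\ref{sec:ex} contains two examples, the second of which returns to the molecule.

In the sequel $p=-i\partial_x$, the Fourier transform $\psi\mapsto\hat\psi$ is unitary, and inner products are antilinear in the first argument. We let operators act on Fourier transforms without changing their names, and we write kernels in the momentum variables. The Hilbert--Schmidt norm is $\|\cdot\|_2$. We denote by $P_k$ the projection onto momenta $\le k$, and $P^\perp=I-P$.

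\section{Optimal control problems for the Schr\"odinger equation with a distributed potential}\label{sec:problem}

A potential is \emph{admissible} if it is real and belongs to $L^2(\R^2)\cap L^{4/3}(\R_t;L^2(\R_x))$. Every real square integrable potential of finite duration is admissible. We use the following standard consequence of the Strichartz estimates~\cite{Ya,FLLS}. For admissible $V$, equation~\eqref{eq:S} has a unitary propagator $U(t,s)$, and the \emph{scattering operator}
\[
S_V=\lim_{t\to+\infty,\ s\to-\infty}e^{itp^2}U(t,s)e^{-isp^2}
\]
exists, is unitary, and depends continuously in norm on $V\in L^{4/3}_tL^2_x$.

\begin{state}[\textbf{Optimal control problem}]\label{st:exact}
Given unit vectors $\psi_\pm\in L^2(\R)$, minimize $\J[V]$ among the admissible potentials with $S_V\psi_-=\psi_+$.
\end{state}

\begin{state}[\textbf{Optimal cost}]\label{st:cost}
Given unit vectors $\psi_\pm\in L^2(\R)$, find
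\[
\E(\psi_-,\psi_+)=\lim_{\varepsilon\downarrow0}\ \inf\{\J[V]:\ V\text{ admissible},\ \|S_V\psi_--\psi_+\|\le\varepsilon\}\in[0,\infty].
\]
\end{state}

By density, $\E$ does not change if only potentials in $C_c^\infty(\R^2)$ are allowed. A potential with $S_V\psi_-=\psi_+$ and $\J[V]=\E(\psi_-,\psi_+)$ solves the problem in Statement~\ref{st:exact}.

A \emph{normal extremal} consists of a potential and two solutions $\psi,\lambda$ of~\eqref{eq:S}, the state and the multiplier, such that
\begin{equation}\label{eq:pmp}
V=\re(\bar\lambda\psi).
\end{equation}
This is the complex form of the system in~\cite[Section 5]{BM}. Our proofs of optimality compare a candidate directly with every competitor, so they do not require a discussion of abnormal extremals.

\subsection{A lower bound for the energy in terms of the scattering operator}

For a contraction $B$ between Hilbert spaces, put
\[
\Phi(B)=-\tfrac12\log\det(I-B^*B)
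\]
if $B$ is Hilbert--Schmidt with $\|B\|<1$, and $\Phi(B)=\infty$ otherwise. We shall use four properties.
\begin{enumerate}[label=(\alph*)]
\item $\Phi(B)\ge\frac12\|B\|_2^2$ and $\Phi(B)\ge-\frac12\log(1-\|B\|^2)$.
\item $\Phi$ is lower semicontinuous under strong convergence. Indeed, by the min--max principle, $\Phi(B)$ is the supremum of $\Phi(B|_E)$ over finite-dimensional subspaces $E$.
\item $\Phi$ is convex. In finite dimension this follows from the concavity of $\log\det\left(\begin{smallmatrix}I&B^*\\B&I\end{smallmatrix}\right)$. The general case follows because $\det(I-B^*B)$ is Lipschitz on bounded sets for $\|\cdot\|_2$.
\item If $S$ is unitary, $S-I$ has finite rank and $P$ is an orthogonal projection, then $\Phi(P^\perp SP)=-\log|\det (PSP|_{\Ran P})|$.
\end{enumerate}
We write $\Delta_r(R)$ for the leading $r\times r$ minor of a matrix $R$.

\begin{lem}\label{lem:finite}
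Let $\Lambda=\diag(q_1,\dots,q_n)$ with $q_1<\dots<q_n$, and let $Q(t)$ be Hermitian and continuous on $[0,T]$. Let $U_k$ be the propagator of $2k\Lambda+Q(t)$ from $0$ to $T$. Then, for $1\le r<n$,
\[
-\int_\R\log|\Delta_r(U_k)|\dd k\le\frac{\pi c}2,\qquad c=\sum_{i\le r<j}\frac1{q_j-q_i}\int_0^T|Q_{ij}|^2\dd t .
\]
\end{lem}

\begin{proof}
Let $\Lambda$ and $Q$ act as derivations on $\bigwedge^r\mathbb C^n$, and put $\Omega=e_1\wedge\dots\wedge e_r$. Subtract from these operators their expectations in $\Omega$, and call the results $\tilde\Lambda$ and $\tilde Q(t)$. Then $\tilde\Lambda\Omega=0$, $\tilde\Lambda$ is positive definite on $\Omega^\perp$, $\tilde Q\Omega\perp\Omega$, and
\[
c=\int_0^T\langle\tilde Q\Omega,\tilde\Lambda^{-1}\tilde Q\Omega\rangle\dd t.
\]
For $k\in\mathbb C$ solve $i\dot y=(2k\tilde\Lambda+\tilde Q)y$ with $y(0)=\Omega$, and put $\tau(k)=\langle\Omega,y(T)\rangle$. This function is entire, and $|\tau(k)|=|\Delta_r(U_k)|$ for real $k$. For $\im k\le0$ the norm of $y$ does not increase, so $|\tau(k)|\le1$.

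Take $k=-is$ with $s\to+\infty$, and write $y=y_0\Omega+y_1$ with $y_1\perp\Omega$. Then
\[
\dot y_0=-i\langle\tilde Q\Omega,y_1\rangle,\qquad \dot y_1=-2s\tilde\Lambda y_1-iy_0\tilde Q\Omega+O(\|y_1\|).
\]
Since $\|y\|\le1$, Duhamel's formula gives $y_1=O(1/s)$ and hence $y_0=1+O(1/s)$. Using it again, $2sy_1(t)\to-i\tilde\Lambda^{-1}\tilde Q(t)\Omega$ boundedly for $t>0$. Thus $\tau(-is)=1-(c+o(1))/(2s)$.

In the lower half-plane, $\log|\tau|$ is at most the Poisson integral of its boundary values. Therefore
\[
-\int_\R\frac{s^2}{k^2+s^2}\log|\tau(k)|\dd k\le-\pi s\log|\tau(-is)|=\frac{\pi c}{2}+o(1),
\]
and monotone convergence concludes the proof.
\end{proof}

\begin{prop}\label{prop:trace}
For every admissible $V$,
\begin{equation}\label{eq:trace}
\J[V]\ge4\int_\R\Phi(P_k^\perp S_VP_k)\dd k .
\end{equation}
The same inequality holds with $P_kS_VP_k^\perp$.
\end{prop}

\begin{proof}
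The second claim follows from the first by the reflection $x\mapsto-x$. By (b) and Fatou's lemma we may assume $V\in C_c^\infty(\R^2)$. Multiplying $S_V$ on either side by a unimodular function of $p$ does not change~\eqref{eq:trace}. So we may assume that $V$ vanishes for $t\notin[0,T]$, and replace $S_V$ by $U(T,0)$.

On Fourier transforms, $V(t)$ acts by convolution with $v(t,\cdot)=(2\pi)^{-1/2}\hat V(t,\cdot)$. As $V$ is real,
\[
\int_0^\infty|v(t,\zeta)|^2\dd\zeta=\frac1{4\pi}\int V(t,x)^2\dd x .
\]
Write the momentum as $k+q$. The Hamiltonian becomes $2kq+q^2+V(t)$, up to the constant $k^2$, and $P_k$ becomes the projection $P$ onto $q\le0$. The operator $V(t)$ is unchanged.

For $\eta>0$ and $|j|\le\eta^{-2}$, let $e_j$ be the normalized indicator function of $I_j=((j-1)\eta,j\eta]$, and let $q_j$ be the midpoint of $I_j$. Apply Lemma~\ref{lem:finite} on the span of the $e_j$, with
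\[
\Lambda=\diag(q_j),\qquad Q_{ij}=q_j^2\delta_{ij}+\langle e_i,Ve_j\rangle,
\]
and with the minor that corresponds to $j\le0$. By the Cauchy--Schwarz inequality its constant satisfies
\[
c\le\int_0^T\sum_{i\le0<j}\iint_{I_i\times I_j}\frac{|v(t,q'-q)|^2}{q_j-q_i}\dd q\dd q'\dd t .
\]
On these cells $q_j-q_i\ge(q'-q)/2$. By dominated convergence the right side tends, as $\eta\to0$, to
\[
\int_0^T\iint_{q<0<q'}\frac{|v(t,q'-q)|^2}{q'-q}\dd q\dd q'\dd t=\int_0^T\!\!\int_0^\infty|v|^2\dd\zeta\dd t=\frac{\J[V]}{2\pi}.
\]

Extend the finite-dimensional operators by zero. The projection onto the span of the $e_j$ tends strongly to $I$, and $e^{-it(2k\Lambda+\Lambda^2)}$ tends strongly to $e^{-it(2kq+q^2)}$. By the Dyson series, the propagators converge strongly for each real $k$. Now (d), (b) and Fatou's lemma give~\eqref{eq:trace}.
\end{proof}

\section{Potentials that attain the lower bound}\label{sec:dress}

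Call an operator \emph{lower} (respectively \emph{upper}) if it is the identity plus a Hilbert--Schmidt operator whose kernel $K(k,k')$ is supported in $k'\le k$ (respectively $k'\ge k$). Each class is a group, because such Volterra operators are quasinilpotent. Lower operators preserve $\Ran P_k^\perp$, and upper operators preserve $\Ran P_k$.

Let $F$ be self-adjoint with kernel in the Schwartz class, and assume $I+F>0$. Since $F$ is compact, $I+F$ is then invertible. Let $1_{(-\infty,x]}$ denote the cutoff in position, and define
\begin{gather}
\Pi(t,x)=e^{itp^2}1_{(-\infty,x]}e^{-itp^2},\qquad V_F=-2\partial_x^2\log\det\big(I+F\Pi(t,x)\big),\label{eq:VF}\\
(W_+\xi)(k)=\big((I+FP_k)^{-1}\xi\big)(k),\qquad (W_-\xi)(k)=\big((I+FP_k^\perp)^{-1}\xi\big)(k).\label{eq:W}
\end{gather}
This is the dressing construction of Zakharov and Shabat~\cite{ZS}.

\begin{prop}\label{prop:dress}
The potential $V_F$ is admissible, $W_+$ is lower, $W_-$ is upper, and
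\begin{equation}\label{eq:fact}
W_+^*W_+=W_-^*W_-=(I+F)^{-1},\qquad S_{V_F}=W_+W_-^{-1}.
\end{equation}
Moreover,
\begin{equation}\label{eq:energy}
\J[V_F]=2\int_\R\log\frac{\det(I+FP_k)\det(I+FP_k^\perp)}{\det(I+F)}\dd k=4\int_\R\Phi(P_k^\perp S_{V_F}P_k)\dd k .
\end{equation}
\end{prop}

\begin{proof}
\emph{Solutions.} The matrix $F_{ij}$ of $F$ in the Hermite basis $(h_j)$ decays rapidly. Put $\sigma_j=\sup_i|F_{ij}|^{1/4}+e^{-j}$ and $C_{ij}=F_{ij}/(\sigma_i\sigma_j)$. Then $C$ is bounded and self-adjoint on $\ell^2$, the row vector $\hat f=(\sigma_jh_j)$ is an $\ell^2$-valued Schwartz function, and $F=\Theta C\Theta^*$, where $(\Theta\zeta)(k)=\hat f(k)\zeta$.

Let $f(t,x)$ be the free wave whose Fourier transform at $t=0$ is $\hat f$, and put
\[
\Gamma=\int_{-\infty}^xf^*f=\Theta^*\Pi\Theta,\qquad N=(I+C\Gamma)^{-1}C,\qquad w=\log\det(I+C\Gamma).
\]
For every orthogonal projection $\Pi$,
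\[
(I+C\Theta^*\Pi\Theta)^{-1}=I-C\Theta^*\Pi(I+\Pi F\Pi)^{-1}\Pi\Theta ,
\]
so $N$ is well defined and uniformly bounded. It is self-adjoint, $w=\log\det(I+\Pi F\Pi)$ is real, and $V_F=-2w_{xx}$. We have
\[
{\rm d}N=-N\,{\rm d}\Gamma\,N,\qquad {\rm d}w=\tr(N\,{\rm d}\Gamma),\qquad \Gamma_x=f^*f,\qquad\Gamma_t=i(f^*f_x-f_x^*f).
\]
The scalars $g_{ab}=(\partial_x^af)N(\partial_x^bf)^*$ are Schwartz in $x$, locally uniformly in $t$. With $g=g_{00}$ they satisfy
\begin{equation}\label{eq:g}
\begin{aligned}
\partial_xg_{ab}&=g_{a+1,b}+g_{a,b+1}-g_{a0}g_{0b},& w_x&=g,\\
\partial_tg_{ab}&=i(g_{a+2,b}-g_{a,b+2}-g_{a0}g_{1b}+g_{a1}g_{0b}),\quad& w_t&=i(g_{10}-g_{01}).
\end{aligned}
\end{equation}

For $\Psi=fN$ we compute $\Psi_x=f_xN-g\Psi$ and $i\Psi_t=-f_{xx}N+gf_xN-g_{01}\Psi$. Hence
\[
i\Psi_t+\Psi_{xx}=-(g_{10}+g_{01}-g^2+g_x)\Psi=V_F\Psi .
\]
Given a Schwartz free wave $\phi$, put
\begin{equation}\label{eq:sol}
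\nu=\int_{-\infty}^xf^*\phi,\qquad\psi=\phi-\Psi\nu .
\end{equation}
Since $i\nu_t+\nu_{xx}=2f_x^*\phi$, we get $(i\partial_t+\partial_x^2-V_F)(\Psi\nu)=2(\Psi f^*)_x\phi=-V_F\phi$. So $\psi$ solves~\eqref{eq:S} with the potential $V_F$. Also $|\psi|^2=|\phi|^2-\partial_x(\nu^*N\nu)$. If $\xi$ is the Fourier transform of $\phi(0)$, integration in $x$ gives
\begin{equation}\label{eq:norm}
\|\psi(t)\|^2=\langle\xi,(I+F)^{-1}\xi\rangle .
\end{equation}

\emph{Large times.} The formula for the free propagator reads
\[
\phi(t,2tk)=(2it)^{-1/2}e^{itk^2}\xi^t(k),
\]
where $\xi^t$ is the Fourier transform of $e^{ix^2/4t}\phi(0,x)$. As $|t|\to\infty$, $\xi^t\to\xi$ in the Schwartz class. The same applies to $f$ and $f_x$. Consequently $V_F(t,2tk)$ is $t^{-2}$ times a function bounded in $L^2({\rm d}k)$. Thus $\|V_F(t)\|_{L^2}=O(|t|^{-3/2})$, and $V_F$ is admissible.

As $t\to+\infty$, $\Gamma(t,2tk)\to\Theta^*P_k\Theta$ and $\nu(t,2tk)\to\Theta^*P_k\xi$, uniformly in $k$. As $t\to-\infty$ the same holds with $P_k^\perp$. Let $N_\pm(k)$ and $w_\pm(k)$ be the corresponding limits of $N$ and $w$. Definition~\eqref{eq:W} can be written as
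\[
(W_+\xi)(k)=\xi(k)-\hat f(k)N_+(k)\int_{-\infty}^k\hat f^*\xi,\qquad
(W_-\xi)(k)=\xi(k)-\hat f(k)N_-(k)\int_k^{\infty}\hat f^*\xi .
\]
So $W_+$ is lower and $W_-$ is upper. As $t\to\pm\infty$, the solution~\eqref{eq:sol} is asymptotic in $L^2$ to the free wave with Fourier data $W_\pm\xi$. Together with~\eqref{eq:norm} this proves~\eqref{eq:fact}.

\emph{Energy.} From~\eqref{eq:g},
\[
w_{tt}=g_{12}+g_{21}-g_{30}-g_{03}+g_{10}^2+g_{01}^2-2gg_{11}.
\]
Put $s=g_{10}+g_{01}=g_x+g^2$, so that $s_x+gs=g_{20}+2g_{11}+g_{02}$. Then
\[
w_{tt}-\partial_x(2g_{11}-g_{20}-g_{02})=s^2-g(s_x+gs)=2g_x^2+\partial_x\big(\tfrac23g^3-gs\big).
\]
Hence $\mu(t)=\int w_t\dd x=-2\im\int g_{10}\dd x$ satisfies $\mu'=\frac12\int V_F^2\dd x$. This is a determinantal version of the bilinear virial identity of Planchon and Vega~\cite{PV}. By the asymptotics above,
\[
\mu(\pm\infty)=-2\int k\,\hat fN_\pm\hat f^*\dd k=\mp2\int k\,w_\pm'\dd k .
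\]
The function $w_++w_--\log\det(I+F)$ decays rapidly at both ends. An integration by parts gives the first equality in~\eqref{eq:energy}.

Finally fix $k$, and write $P=P_k$, $A=I+F$ and $B=P^\perp S_{V_F}P$. Let $X=W_-|_{\Ran P}$ and $Y=W_+|_{\Ran P^\perp}$, which are invertible. By~\eqref{eq:fact} we also have $A^{-1}=W_+^*S_{V_F}W_-$. Therefore, on $\Ran P\oplus\Ran P^\perp$,
\[
A^{-1}=\begin{pmatrix}X^*&0\\0&Y^*\end{pmatrix}\begin{pmatrix}I&B^*\\B&I\end{pmatrix}\begin{pmatrix}X&0\\0&Y\end{pmatrix}.
\]
It follows that $\|B\|<1$. Inverting this identity,
\begin{equation}\label{eq:blocks}
XA_{11}X^*=(I-B^*B)^{-1},\qquad X\,PFP^\perp\,Y^*=-(I-B^*B)^{-1}B^* .
\end{equation}
Jacobi's identity gives $\det A_{22}/\det A=\det (A^{-1})_{11}=\det(X^*X)$. So the quotient in~\eqref{eq:energy} equals $\det(A_{11}X^*X)=e^{2\Phi(B)}$.
\end{proof}

Next we approximate a prescribed scattering operator. The proof uses a simple case of the triangular factorization of Gohberg and Krein~\cite{GK}.

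\begin{prop}\label{prop:gate}
Let $S$ be unitary. Suppose that $S-I$ has finite rank, that its kernel is supported in $J\times J$ for a bounded interval $J$, and that $d(k)=\det(I+(S-I)P_k)$ never vanishes. Then there are admissible $V_n$ with
\[
\|S_{V_n}-S\|\to0,\qquad\J[V_n]\to-4\int_J\log|d(k)|\dd k .
\]
\end{prop}

\begin{proof}
Write the kernel of $S-I$ as $\alpha(k)\gamma(k')^*$, with finite row vectors supported in $J$. The matrix $M(k)=I+\int_{-\infty}^k\gamma^*\alpha$ is continuous and has determinant $d(k)$. Define a lower operator by
\[
(W\xi)(k)=\xi(k)-\alpha(k)M(k)^{-1}\int_{-\infty}^k\gamma^*\xi .
\]
A direct computation gives $(WS\xi)(k)=\xi(k)+\alpha(k)M(k)^{-1}\int_k^\infty\gamma^*\xi$, so $WS$ is upper. Thus $S=W_+W_-^{-1}$ with $W_+=W^{-1}$ and $W_-=(WS)^{-1}$. Since $S$ is unitary, $W_+^*W_+=W_-^*W_-$. This operator is $(I+F)^{-1}$ for a self-adjoint Hilbert--Schmidt operator $F$ supported in $J\times J$.

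Approximate $F$ in $\|\cdot\|_2$ by self-adjoint $F_n$ with smooth kernels supported in $J\times J$. For large $n$, Proposition~\ref{prop:dress} gives $V_n=V_{F_n}$ and $W_{\pm,n}$. The lower operator $I+K_n=W_{+,n}W_+^{-1}$ satisfies
\[
(I+K_n)^*(I+K_n)=I+E_n,\qquad\|E_n\|_2\to0 .
\]
Its inverse adjoint $R_n$ is upper and is bounded uniformly in $n$, and $I+K_n=R_n+R_nE_n$. So $K_n$ is the part of the kernel of $R_nE_n$ in $k'<k$, and $\|K_n\|_2\to0$. The same argument applies to $W_-$, and therefore $\|S_{V_n}-S\|_2\to0$.

The blocks $P_k^\perp S_{V_n}P_k$ vanish for $k\notin J$. On $J$, $\Phi(P_k^\perp S_{V_n}P_k)\to-\log|d(k)|$ uniformly, because $|d|$ is bounded below. We conclude by~\eqref{eq:energy}.
\end{proof}

\section{Global optimality of a family of extremals}\label{sec:opt}

Each $V_F$ is a cheapest potential with its own scattering operator. We now select those that remain cheapest when only the image of one state is prescribed. The right side of~\eqref{eq:trace} is a convex function of the scattering operator, so it lies above its tangent at $S_{V_F}$. For the following kernels, that tangent has a sign on all the competitors.

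\begin{thm}[Globally optimal fields]\label{thm:opt}
Let $\xi\neq0$ be a Schwartz function, and let $\varphi\colon\R\to\R$ be smooth and nondecreasing, with all derivatives of polynomial growth. Put
\begin{equation}\label{eq:loewner}
F(k,k')=-\xi(k)\overline{\xi(k')}\,\frac{\varphi(k)-\varphi(k')}{k-k'},
\end{equation}
and assume $I+F>0$. Define $V_F$ and $W_\pm$ by~\eqref{eq:VF} and~\eqref{eq:W}, and let $\hat\psi_\pm=W_\pm\xi/\|W_\pm\xi\|$. Then:
\begin{enumerate}
\item $S_{V_F}\psi_-=\psi_+$ and $\J[V_F]=\E(\psi_-,\psi_+)$. In particular $V_F$ is a global minimizer for Statement~\ref{st:exact}, and its cost is given by~\eqref{eq:energy}.
\item Let $\psi(t)$ be the corresponding trajectory and let $t_0<t_1$. The restriction of $V_F$ minimizes $\frac12\int_{t_0}^{t_1}\!\int V^2$ among all real $V\in L^2((t_0,t_1)\times\R)$ that steer $\psi(t_0)$ to $\psi(t_1)$.
\end{enumerate}
\end{thm}

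\begin{proof}
The kernel~\eqref{eq:loewner} is Hermitian and belongs to the Schwartz class. Write $S=S_{V_F}$. By~\eqref{eq:fact}, $S\psi_-=\psi_+$. Let $V$ be any admissible potential, and put
\[
\varepsilon=\|S_V\psi_--\psi_+\|,\qquad Z=W_+^*(S-S_V)W_-=W_-^*(I-S^*S_V)W_- .
\]
The second expression for $Z$ and the unitarity of $S^*S_V$ give the first inequality below. The first expression gives the other one:
\begin{equation}\label{eq:Z}
\re\langle\zeta,Z\zeta\rangle\ge0\quad(\zeta\in L^2),\qquad\|Z\xi\|+\|Z^*\xi\|\le C_0\varepsilon .
\end{equation}
Here $C_0$ does not depend on $V$.

Let $B_k=P_k^\perp SP_k$ and $B_k'=P_k^\perp S_VP_k$. With $X,Y$ as in~\eqref{eq:blocks}, we have $P_k^\perp ZP_k=Y^*(B_k-B_k')X$. By Proposition~\ref{prop:trace} and (a), $\int\|P_k^\perp ZP_k\|_2^2\dd k<\infty$. So these blocks have a common kernel $z(q,q')$, defined for $q'<q$, and
\[
\iint_{q'<q}(q-q')|z(q,q')|^2\dd q\dd q'<\infty .
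\]
By the Cauchy--Schwarz inequality, this justifies the uses of Fubini's theorem below.

For almost every $k$, the convexity of $\Phi$ and~\eqref{eq:blocks} give
\begin{align*}
\Phi(B_k')-\Phi(B_k)&\ge\re\tr\big((I-B_k^*B_k)^{-1}B_k^*(B_k'-B_k)\big)\\
&=\re\tr(P_kFP_k^\perp ZP_k)=\re\iint_{q'\le k<q}F(q',q)z(q,q')\dd q\dd q' .
\end{align*}
Integration in $k$ produces the factor $q-q'$, which cancels the denominator in~\eqref{eq:loewner}. By~\eqref{eq:trace} and~\eqref{eq:energy},
\begin{align*}
\tfrac14\big(\J[V]-\J[V_F]\big)&\ge-\re\iint_{q'<q}\big(\varphi(q)-\varphi(q')\big)\overline{\xi(q)}\,z(q,q')\,\xi(q')\dd q\dd q'\\
&=-\int_\R\varphi'(k)\re\langle P_k^\perp\xi,ZP_k\xi\rangle\dd k .
\end{align*}
Now observe that
\begin{align*}
-\langle P_k^\perp\xi,ZP_k\xi\rangle&=\langle P_k\xi,ZP_k\xi\rangle-\langle Z^*\xi,P_k\xi\rangle\\
&=\langle P_k^\perp\xi,ZP_k^\perp\xi\rangle-\langle P_k^\perp\xi,Z\xi\rangle .
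\end{align*}
Since $\varphi'\ge0$, the inequalities~\eqref{eq:Z} imply
\[
\J[V]\ge\J[V_F]-4C_0\varepsilon\int_\R\varphi'(k)\min\{\|P_k\xi\|,\|P_k^\perp\xi\|\}\dd k .
\]
The last integral is finite, and (i) follows.

For (ii), replace $V_F$ on $(t_0,t_1)$ by a competitor. The result is admissible and still takes $\psi_-$ to $\psi_+$, so (i) applies.
\end{proof}

\begin{remark}
These minimizers are normal extremals. Kernels such as~\eqref{eq:loewner} are integrable in the sense of~\cite{IIKS}: the commutator $[p,F]=\xi(\varphi\xi)^*-(\varphi\xi)\xi^*$ has rank at most two. Let $\psi$ and $\chi$ be the solutions~\eqref{eq:sol} with data $\xi$ and $\varphi\xi$. Put $\tilde F=e^{ixp-itp^2}Fe^{-ixp+itp^2}$ and $\Pi_0=\Pi(0,0)$. Then $w_x(t,x)$ is the value at $(0,0)$ of the position kernel of $(I+\tilde F\Pi_0)^{-1}\tilde F$. The $x$-derivative of this operator is $(I+\tilde F\Pi_0)^{-1}i[p,\tilde F](I+\Pi_0\tilde F)^{-1}$. Hence $w_{xx}=i(\psi\bar\chi-\chi\bar\psi)$, which is~\eqref{eq:pmp} with $\lambda=4i\chi$.
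\end{remark}

\section{The optimal cost between two arbitrary states}\label{sec:value}

For unit vectors $a,b\in\R^n$ with nonnegative entries, define
\begin{equation}\label{eq:D}
D(a,b)=\inf\Big\{-\sum_{j=1}^{n-1}\log\Delta_j(R):\ R\in SO(n),\ Ra=b,\ \Delta_j(R)\ge0\text{ for all }j\Big\}.
\end{equation}
By compactness, $D$ is lower semicontinuous, and the infimum is attained when it is finite. For $n=2$ we have $D(a,b)=-\log(a\cdot b)$. The next lemma shows that replacing each coordinate by a Hilbert space does not lower this cost.

\begin{lem}\label{lem:compress}
Let $S$ be unitary on a sum $H_1\oplus\dots\oplus H_n$ of nonzero Hilbert spaces, and let $\mathsf P_l$ be the projection onto the first $l$ summands. Suppose that $\Phi(\mathsf P_l^\perp S\mathsf P_l)$ and $\Phi(\mathsf P_lS\mathsf P_l^\perp)$ are finite for all $l$. Let $\psi$ be a unit vector, and let $a_j$ and $b_j$ be the norms of the components of $\psi$ and $S\psi$. Then
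\[
D(a,b)\le\sum_{l=1}^{n-1}\Phi(\mathsf P_l^\perp S\mathsf P_l).
\]
\end{lem}

\begin{proof}
\emph{Finite dimension.} We use a block form of the Givens decomposition; compare the factorizations in~\cite{BS}. For $j=2,\dots,n$ in turn, right multiplication by a unitary operator of $H_1\oplus H_j$ removes the block $(1,j)$. This gives
\[
S=S'R_{1n}\cdots R_{12},
\]
where $R_{1j}$ acts only on $H_1\oplus H_j$, and $S'$ preserves $H_1$ and $H_1^\perp$.

The factors $R_{1j}$ with $j\le l$ commute with $\mathsf P_l$. The product of the other factors $R_{1j}$ is the identity on $H_2\oplus\dots\oplus H_l$, and its block $(1,1)$ is the product of their blocks $(R_{1j})_{11}$. Taking determinants on $\Ran\mathsf P_l$, block triangularity gives
\begin{equation}\label{eq:givens}
\det(\mathsf P_lS\mathsf P_l)=\det(\mathsf P_lS'\mathsf P_l)\prod_{j>l}\det(R_{1j})_{11}\prod_{2\le j\le l}\det R_{1j}.
\end{equation}
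We repeat the construction on $H_1^\perp$, and so on. Up to a block diagonal factor on the left, $S$ becomes a product of unitary operators $R_{ij}$ of $H_i\oplus H_j$, one for each $i<j$, and
\[
|\det(\mathsf P_lS\mathsf P_l)|=\prod_{i\le l<j}|\det(R_{ij})_{ii}| .
\]

Let $\cos\vartheta$, with $0\le\vartheta\le\pi/2$, be the least singular value of $(R_{ij})_{ii}$. Both $R_{ij}$ and its inverse send each unit vector of $H_i$ to within an angle $\vartheta$ of $H_i$. By the triangle inequality on the sphere, $R_{ij}$ changes the angle between $H_i$ and any nonzero vector of $H_i\oplus H_j$ by at most $\vartheta$.

Apply the factors to $\psi$ in order, and follow the vector of the norms of its components. At the step $(i,j)$ this vector undergoes a rotation of the $(i,j)$ plane through an angle $\vartheta_{ij}$ with
\[
\cos\vartheta_{ij}\ge\cos\vartheta\ge|\det(R_{ij})_{ii}| .
\]
If both components vanish, take $\vartheta_{ij}=0$. The product $R\in SO(n)$ of these rotations takes $a$ to $b$. Applying~\eqref{eq:givens} to $R$ gives
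\[
\Delta_l(R)=\prod_{i\le l<j}\cos\vartheta_{ij}\ge|\det(\mathsf P_lS\mathsf P_l)| .
\]
By (d), this proves the lemma in finite dimension.

\emph{General case.} By hypothesis, the blocks $S_{ij}$ with $i\ne j$ are Hilbert--Schmidt. Also $\mathsf P_lS\mathsf P_l$ is invertible on $\Ran\mathsf P_l$, since it and its adjoint are bounded below. Thus each $S_{jj}$ is Fredholm of index zero, and $S_{jj}=U_j|S_{jj}|$ with $U_j$ unitary. Moreover $I-|S_{jj}|^2$ is of trace class. Multiplying $S$ on the left by $\diag(U_j^*)$ changes neither side of the inequality. So we may assume that $S-I$ is Hilbert--Schmidt.

By the spectral theorem, $S$ is then a limit in $\|\cdot\|_2$ of unitary operators that differ from $I$ by finite rank. The right side of the inequality is continuous along this sequence, and $D$ is lower semicontinuous. So we may assume that $S-I$ has finite rank. Choose nonzero finite-dimensional subspaces of the $H_j$ whose sum contains $\psi$ and $\Ran(S-I)$. The operator $S$ preserves this sum and is the identity on its orthogonal complement. The first part now applies.
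\end{proof}

\begin{lem}\label{lem:phase}
$\E(\psi_-,\psi_+)$ depends only on $|\hat\psi_-|$ and $|\hat\psi_+|$.
\end{lem}

\begin{proof}
Let $\vartheta\in C_c(\R)$ be real, fix a sign, and consider for large $L$ the pulse
\[
V_L(t,x)=\frac{\vartheta(x/2t)}{|t|\log L}\quad\text{for }L\le\pm t\le L^2,\qquad V_L=0\quad\text{otherwise}.
\]
Its cost is $\|\vartheta\|_{L^2}^2/\log L$, which tends to zero. As $|t|\to\infty$,
\[
e^{itp^2}\vartheta(x/2t)e^{-itp^2}=e^{-ix^2/4t}\vartheta(p)e^{ix^2/4t}\longrightarrow\vartheta(p)
\]
strongly. The weight $1/(|t|\log L)$ has integral one over the pulse. Duhamel's formula therefore gives $S_{V_L}\to e^{-i\vartheta(p)}$ strongly.

Given a potential $V$ of finite duration, add one such pulse before it and one after it. The costs add and the scattering operators multiply. So every operator $e^{-i\vartheta_+(p)}S_Ve^{-i\vartheta_-(p)}$ is a strong limit of scattering operators whose costs tend to $\J[V]$. This extends to measurable real $\vartheta_\pm$ by almost everywhere approximation, and the lemma follows.
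\end{proof}

Let $\psi_\pm$ be unit vectors and put $G_\pm(k)=\|P_k\psi_\pm\|^2$. For an integer $m\ge1$ and $\kappa\in[0,1]$, the points $(j+\kappa)/m$ with $j\in\mathbb Z$, $|j|\le m^2$, divide $\R$ into $n=2m^2+2$ intervals. Let $a^{m,\kappa}$ and $b^{m,\kappa}$ list, from left to right, the $L^2$ norms of $\hat\psi_-$ and $\hat\psi_+$ on these intervals. Define
\[
\mathcal D_m=\frac4m\int_0^1D(a^{m,\kappa},b^{m,\kappa})\dd\kappa .
\]

\begin{thm}[Optimal cost]\label{thm:value}
For all unit vectors $\psi_\pm\in L^2(\R)$:
\begin{enumerate}
\item $\displaystyle\E(\psi_-,\psi_+)=\lim_{m\to\infty}\mathcal D_m=\sup_m\mathcal D_m$.
\item With $\beta=\sqrt{G_-G_+}+\sqrt{(1-G_-)(1-G_+)}$ and $\delta=G_-G_++(1-G_-)(1-G_+)$,
\[
-4\int_\R\log\beta\dd k\ \le\ \E(\psi_-,\psi_+)\ \le\ -4\int_\R\log\delta\dd k .
\]
\item If $\psi_\pm\in H^{1/2}(\R)$, then $\E(\psi_-,\psi_+)<\infty$ if and only if $\log\beta\in L^1(\R)$.
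\end{enumerate}
\end{thm}

\begin{proof}
\emph{Lower bounds.} Let $V$ be admissible. By Proposition~\ref{prop:trace}, for almost every $\kappa$, Lemma~\ref{lem:compress} applies to $S_V$ and the above partition. If $b_V^{m,\kappa}$ is the vector of norms of $S_V\psi_-$, then
\[
\frac4m\int_0^1D(a^{m,\kappa},b_V^{m,\kappa})\dd\kappa\le4\int_\R\Phi(P_k^\perp S_VP_k)\dd k\le\J[V].
\]
Let $S_V\psi_-$ tend to $\psi_+$. The lower semicontinuity of $D$ and Fatou's lemma give $\mathcal D_m\le\E$ for every $m$. The same argument with a single cut at $k$, integrated over $k$, gives the lower bound in (ii).

\emph{Upper bound in (i).} We must show that $\E\le\liminf\mathcal D_m$. By Lemma~\ref{lem:phase} we may assume $\hat\psi_\pm\ge0$. For each $m$ with $\mathcal D_m<\infty$, choose $\kappa$ with $\frac4mD(a,b)\le\mathcal D_m$, where $a=a^{m,\kappa}$ and $b=b^{m,\kappa}$. Let $R$ attain~\eqref{eq:D}. Its leading minors are positive.

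Shorten the two unbounded intervals of the partition to length $1/m$, and let $e_1,\dots,e_n$ be the normalized indicator functions of the resulting adjacent intervals. The operator
\[
S=I+\sum_{i,j}(R_{ij}-\delta_{ij})e_ie_j^*
\]
is unitary and takes $\sum a_je_j$ to $\sum b_je_j$. On the $j$th interval, $\det(I+(S-I)P_k)$ is affine in $k$ and goes from $\Delta_{j-1}(R)$ to $\Delta_j(R)$, where $\Delta_0=\Delta_n=1$. By the concavity of the logarithm,
\[
-4\int\log\det(I+(S-I)P_k)\dd k\le-\frac4m\sum_{j=1}^{n-1}\log\Delta_j(R)\le\mathcal D_m .
\]
Proposition~\ref{prop:gate} gives an admissible $V_m$ with $\|S_{V_m}-S\|\le1/m$ and $\J[V_m]\le\mathcal D_m+1/m$.

As $m\to\infty$, $\sum a_je_j\to|\hat\psi_-|$ in $L^2$, uniformly in $\kappa$. This is clear for continuous functions of compact support, and it extends to $L^2$ because the map $\hat\psi_-\mapsto\sum a_je_j$ is $1$-Lipschitz. The same holds for $b$. Hence $S_{V_m}\psi_-\to\psi_+$, which proves (i).

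\emph{Upper bound in (ii).} Fix $m$ and $\kappa$. If $a=b$, then $D(a,b)=0$. Otherwise let $c=a\cdot b\in[0,1)$, and let $R$ be the rotation of the plane spanned by $a$ and $b$ that takes $a$ to $b$. Let $M$ be the compression to this plane of the projection onto the first $l$ coordinates. Expanding a $2\times2$ determinant,
\[
\Delta_l(R)=1-(1-c)(\tr M-2\det M).
\]
Put $\gamma=\sum_{j\le l}a_jb_j\in[0,c]$, and evaluate $G_\pm$ at the $l$th point of the partition. Computing in the basis $a,b$ gives
\[
\tr M=\frac{G_-+G_+-2c\gamma}{1-c^2},\qquad\det M=\frac{G_-G_+-\gamma^2}{1-c^2}.
\]
Therefore
\[
\Delta_l(R)=1-\frac{G_-+G_+-2G_-G_+-2\gamma(c-\gamma)}{1+c}\ge\delta .
\]
Summing over $l$ and integrating in $\kappa$, we obtain $\mathcal D_m\le-4\int\log\delta$. We conclude by (i).

\emph{Proof of (iii).} For states in $H^{1/2}$, $G_\pm$ is integrable at $-\infty$ and $1-G_\pm$ is integrable at $+\infty$. Since $1-\delta\le\min\{G_-+G_+,\,2-G_--G_+\}$, the function $\log\delta$ is integrable outside a bounded interval. On that interval we use $\beta^2/2\le\delta\le1$. Now (iii) follows from (ii).
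\end{proof}

\section{Examples: boosting a wave packet and spinning up a bipolar molecule}\label{sec:ex}

A linear $\varphi$ in Theorem~\ref{thm:opt} gives optimal fields starting from any Schwartz state.

\begin{cor}
Let $\psi_-$ be a Schwartz unit vector and let $0<\rho<1$. Put
\[
\hat\psi_+=\frac{\rho\,\hat\psi_-}{1-(1-\rho^2)G_-},\qquad\xi=\frac{\sqrt\rho\,\hat\psi_-}{1-(1-\rho)G_-},
\]
and let $\phi$ be the free wave with Fourier data $\xi$. Then
\begin{equation}\label{eq:rankone}
V(t,x)=-2\partial_x^2\log\Big(1-(1-\rho)\int_{-\infty}^x|\phi(t,y)|^2\dd y\Big)
\end{equation}
is a global minimizer for Statement~\ref{st:exact}, and equality holds in~\eqref{eq:lower}.
\end{cor}

\begin{proof}
We have $\|P_k\xi\|^2=\rho G_-/(1-(1-\rho)G_-)$, so $\|\xi\|=1$. Take $\varphi(k)=(1-\rho)k$. Then $F=-(1-\rho)\xi\xi^*$, $\det(I+F)=\rho$, and
\[
\det(I+FP_k)=\frac{1-(1-\rho^2)G_-}{1-(1-\rho)G_-},\qquad\det(I+FP_k^\perp)=\frac{\rho}{1-(1-\rho)G_-}.
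\]
The functions $W_+\xi$ and $W_-\xi$ are the quotients of $\xi$ by these two determinants. Thus $W_\pm\xi=\rho^{-1/2}\hat\psi_\pm$, and Theorem~\ref{thm:opt} applies. Finally $G_+=\rho^2G_-/(1-(1-\rho^2)G_-)$, so the quotient in~\eqref{eq:energy} equals $\beta^{-2}$.
\end{proof}

For $\psi_-=2^{-1/2}\sech x$ we have $G_-(k)=(1+e^{-\pi k})^{-1}$. Let $v>0$ and $\rho=e^{-\pi v/2}$. Then $\psi_+=e^{ivx}\psi_-$ and $\phi(0)=e^{ivx/2}\psi_-$. So the field~\eqref{eq:rankone} gives the packet the momentum $v$ without changing its shape. Its cost is
\[
\E(\psi_-,e^{ivx}\psi_-)=2\int_\R\log\frac{(1+e^{\pi k})(1+e^{\pi(k-v)})}{(1+e^{\pi(k-v/2)})^2}\dd k=\frac{\pi v^2}{2}.
\]

Let us now return to the molecule~\eqref{eq:rotor}, with controls that depend only on time. A magnetic field normal to the plane, or a rotation of the frame, introduces an offset $\kappa$:
\begin{equation}\label{eq:offset}
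i\partial_t\psi=(-i\partial_\theta+\kappa)^2\psi+\big(u_1(t)\cos\theta+u_2(t)\sin\theta\big)\psi,\qquad\theta\in\R/2\pi\mathbb Z .
\end{equation}
If one pulse must work for a range of offsets, its energy has a lower bound that does not depend on its duration. This is the analogue for the rotor of the two-level energy bounds in~\cite{RM,Ep}.

\begin{cor}
Let $u_1,u_2\in L^2(0,T)$ be real, let $K\subset[-\frac12,\frac12)$ be measurable, let $\ell\ge1$ be an integer and let $0<\varepsilon<1$. Suppose that, for each $\kappa\in K$, the solution of~\eqref{eq:offset} with $\psi(0)=(2\pi)^{-1/2}$ has angular momentum at least $\ell$ at time $T$ with probability at least $1-\varepsilon$. Then
\[
\frac12\int_0^T(u_1^2+u_2^2)\dd t\ge\frac2\pi\,\ell\,|K|\log\frac1\varepsilon .
\]
\end{cor}

\begin{proof}
Let $B(\kappa)$ be the block of the propagator from the modes $e^{in\theta}$ with $n\le0$ to those with $n\ge1$. For continuous controls, apply Lemma~\ref{lem:finite} to the Fourier truncations, with $\Lambda=\diag(n)$. The only entry of $Q$ that contributes to $c$ has $|Q_{01}|^2=(u_1^2+u_2^2)/4$. Passing to the limit as in Proposition~\ref{prop:trace}, first in the truncation and then in the controls, we obtain
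\[
\int_\R\Phi(B(\kappa))\dd\kappa\le\frac\pi8\int_0^T(u_1^2+u_2^2)\dd t .
\]
Conjugation by $e^{ij\theta}$ identifies $B(\kappa+j)$ with the block from $n\le j$ to $n>j$ at the offset $\kappa$. For $\kappa\in K$ and $0\le j<\ell$, the squared norm of this block is at least $1-\varepsilon$. By (a), $\Phi(B)\ge\frac12\log(1/\varepsilon)$ on the $\ell$ disjoint sets $K+j$.
\end{proof}

\section{Future work}

Theorem~\ref{thm:value} gives the optimal cost and a minimizing sequence whenever the cost is finite. Outside the family of Theorem~\ref{thm:opt} we have not proved that this cost is attained, or that the target is reached exactly. For a nonmonotone $\varphi$ the kernel~\eqref{eq:loewner} still gives an extremal, and it remains to decide when that extremal is optimal.

On the circle with a single offset our method does not give the optimal cost. Lemma~\ref{lem:finite} controls an integral over the offset, whereas that problem involves only a lattice of its values. For equation~\eqref{eq:offset} we have proved only a lower bound, and its sharpness remains to be studied.

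\end{document}
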